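# TJsEM: Spaced Triple Jump Method for Doubly Exponential Convergence of the EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Triple jump methods accelerate the Expectation-Maximization (EM) algorithm with a scalar learning rate computed from consecutive EM estimates. Huang, Yang and Hsu argued that dynamic learning rates reduce the spectral radius of such methods, but the convergence they obtain is linear. This paper presents TJsEM, a deterministic triple jump method whose error after $t$ steps is eventually at most $\exp(-\beta^t)$ for some $\beta>1$. The result holds for nonlinear EM mappings, in every dimension, and for every run that converges to a nondegenerate maximum. Each step follows the current EM direction, and no step lowers the likelihood. The method stores a fixed number of scalars and vectors, and its rules depend on neither the dimension nor the eigenvalues. On the linearized problem it also meets a dimension-free iteration bound of Chebyshev order.

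**Key words:** Expectation-Maximization (EM), Triple Jump Extrapolation, Dynamic Learning Rate, Monotone Methods, Superlinear Convergence

## 1 Introduction

The EM algorithm (Dempster et al., 1977) is easy to implement and never lowers the likelihood. Its local convergence is linear with ratio $1-\mu$, the largest eigenvalue of the Jacobian of the EM mapping. When much information is missing, $\mu$ is small and EM is slow.

The cheapest remedy is to multiply the EM step by a learning rate. Parameterized EM (pEM) uses a fixed rate (Bauer et al., 1997). Adaptive overrelaxed EM (aEM) raises the rate until the likelihood fails to improve (Salakhutdinov and Roweis, 2003). The TJ²aEM method of Huang, Yang and Hsu adds a jump aimed at an estimated eigenvalue. Their main analytical result compares two linear rates: with the eigenvalue estimate held fixed, rotating the learning rate gives a smaller spectral radius than using the optimal pEM rate throughout. We ask how much can be gained by choosing learning rates alone, if the likelihood must stay monotone.

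Near a maximum, this is a question about step sizes in a preconditioned gradient method. Chebyshev step sizes give the ratio $(1-\sqrt\mu)/(1+\sqrt\mu)$ on quadratics (Young, 1953). So do step sizes based on the arcsine law (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). Liu et al. (2026) obtain acceleration with descent at every iteration by clipping Chebyshev steps. None of these guarantees is superlinear.

Superlinear results are more restricted. On quadratics, the monotone rule of Yuan (2006) terminates in two dimensions. The rule of Barzilai and Borwein (1988) can be superlinear in two dimensions, but it fails to be so on an open set of problems in every dimension $n\ge4$ (Li et al., 2026). Cyclic steepest descent reuses each step size several times (Friedlander et al., 1999), and Dai and Fletcher (2005) predicted superlinear convergence when the cycle is long relative to $n$. The closest result to ours is due to Gu (2026a), who proved doubly exponential convergence of that method on strictly convex quadratics in arbitrary dimension; see also Gu (2026b). Cyclic steepest descent is not monotone, however, and there are instances on which it is not superlinear (Li and Wang, 2026).

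Other fast methods use more than a learning rate and a few scalars. Conjugate direction, quasi-Newton and Anderson methods leave the EM direction (Jamshidian and Jennrich, 1997; He and Liu, 2012; Henderson and Varadhan, 2019). Limited memory steepest descent terminates on quadratics when its memory grows with $n$ (Fletcher, 2012).

This paper shows that neither new directions nor growing memory is needed. Our method, TJsEM, converges doubly exponentially with monotone likelihood, for nonlinear mappings, with no exceptional initial values and no tuning to the dimension. To our knowledge, no monotone step size rule with bounded memory was previously proved to be superlinear in all dimensions, even on quadratics.

Several ingredients are borrowed. The eigenvalue estimate and the fallback to EM are those used by Huang, Yang and Hsu. Aligning the error with an eigenvector before removing it is familiar in gradient methods (De Asmundis et al., 2014; Gonzaga and Schneider, 2016), as is reusing a step size. The new ingredient is to shrink each component of the error by a *prescribed* amount, which keeps later estimates accurate and later jumps acceptable.

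Section 2 gives the setting. Section 3 describes a fallback algorithm, CaEM. Section 4 introduces jumps of prescribed depth, and Section 5 presents TJsEM and the main theorem. Section 6 concludes. Notation and proofs follow the references.

## 2 Extrapolation along the EM Direction

### 2.1 Steps and Trials

Let $L$ be the log-likelihood on an open set $\Omega\subseteq\mathbb R^n$. Let $M:\Omega\to\Omega$ be the EM mapping, so that $L(M(\theta))\ge L(\theta)$. Write
$$r(\theta)=M(\theta)-\theta,\qquad M_\eta(\theta)=\theta+\eta\,r(\theta),\qquad \ell(\theta)=-\log|r(\theta)|,$$
where $|\cdot|$ is the Euclidean norm.

An *EM step* moves to $M(\theta)$. A *trial* of $\eta$ moves to $M_\eta(\theta)$ if this point lies in $\Omega$ and has a larger likelihood than $\theta$. Otherwise the trial is *rejected* and $\theta$ is unchanged. A *step* is an EM step or an accepted trial, and $\theta^{(t)}$ is the estimate after $t$ steps.

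In our algorithms every rejection is followed by an EM step, so a step costs at most two E-steps. The algorithms halt if $r(\theta)=0$. Arithmetic is assumed exact.

### 2.2 Convergence Properties of a pEM Step

Let $\theta^*$ be a fixed point of $M$. Put $u=\theta-\theta^*$ and $G(\theta)=L(\theta^*)-L(\theta)$.

**Assumption 1.** *As $u\to0$,*
$$M(\theta)=\theta^*+Ju+O(|u|^2),\qquad G(\theta)=\|u\|^2+o(|u|^2).$$
*Here $\|\cdot\|$ comes from an inner product in which $J$ is self-adjoint, and the eigenvalues of $J$ lie in $[0,1)$.*

This is the usual situation for a smooth model at a nondegenerate interior maximum. There $\|u\|^2=\frac12u^{\top}I_ou$ and $J=I-I_c^{-1}I_o$, where $I_o$ and $I_c$ are the observed and complete information matrices (Dempster et al., 1977). We speak of the *linear model* when $\Omega=\mathbb R^n$ and both remainders vanish.

Let $\lambda_1>\dots>\lambda_d$ be the distinct eigenvalues of $J$, with spectral projections $\Pi_1,\dots,\Pi_d$. We call the indices *modes*; a larger index is a *faster* mode. Put
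$$H=I-J,\qquad x_m=1-\lambda_m,\qquad \mu=x_1.$$
To first order, a step with rate $\eta$ multiplies $\Pi_mu$ by $1-\eta x_m$.

### 2.3 The Triple Jump

For an EM step from $\theta$, let $r=r(\theta)$ and $r'=r(M(\theta))$. The triple jump estimates an eigenvalue by
$$\gamma=|r'|/|r|. \tag{1}$$

TJ²aEM forms the analogous estimate for $M_\eta$ with $\eta\le2$, and caps it at $0.95$. By Lemma 3 of Huang, Yang and Hsu, its double extrapolation multiplies the slowest component in the linear model by
$$1-\frac{1-(1-\eta\mu)^2}{1-\gamma^2}\ \ge\ 1-42\mu .$$
For small $\mu$, its gain over EM is therefore at most a constant factor, however $\eta$ is rotated.

## 3 CaEM: Accelerating aEM by Chebyshev Learning Rates

TJsEM needs a fallback for periods in which the eigenvalues cannot yet be told apart. Like aEM, the fallback raises its learning rate until a trial fails. Its rates are of Chebyshev type, similar to those of Young (1953) and Liu et al. (2026).

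**Algorithm 1** CaEM

1. $N\leftarrow1$.
2. Take an EM step.
3. For $j=N-1,\dots,1$, try $\eta=1/\sin^2\frac{j\pi}{2N}$. Leave this loop at the first rejection.
4. If there was no rejection, set $N\leftarrow2N$. Go to line 2.

**Proposition 1.** *In the linear model, start CaEM at a point with $G=G_0$, and let $0<G_1\le G_0$. The number of steps made from points with $G\ge G_1$ is at most*
$$C\mu^{-1/2}\bigl(1+\log(G_0/G_1)\bigr),$$
*where $C$ is an absolute constant.*

## 4 Stabilizing the Triple Jump by Prescribed Depths

### 4.1 Measuring the Accuracy of an Estimate

Call $-\log|\Pi_mu|$ the *depth* of mode $m$, so that the shallowest mode dominates the error. Along with (1) we compute
$$g=-\log\frac{|r'-\gamma r|}{|r|}\in(-\infty,\infty]. \tag{2}$$
The next lemma shows that $g$ measures both the accuracy of $\gamma$ and the difference between the two smallest depths. In this section $c$ and $C$ are positive constants that depend only on $M$, $L$ and $\theta^*$.

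**Lemma 1.** *Let $u\ne0$ be small, let $\tilde u$ be any vector, and let $\nu\ge|u-\tilde u|+|u|^2$. Let $i$ maximize $|\Pi_i\tilde u|$, and put $\sigma=\max_{m\ne i}|\Pi_m\tilde u|$, with $\sigma=0$ if $d=1$. Then $c|u|\le|r|\le C|u|$, and*
$$c\sigma-C\nu\ \le\ e^{-g}|r|\ \le\ C(\sigma+\nu),\qquad |\gamma-\lambda_i|\le C\bigl(e^{-g}+\nu/|r|\bigr).$$

### 4.2 Lowering One Mode

If $\gamma$ is close enough to $\lambda_j$, the rate $\eta=(1-e^{-h})/(1-\gamma)$ adds almost exactly $h$ to the depth of mode $j$. The step can be repeated as long as the faster modes are small.

**Lemma 2.** *There is $c_0>0$ such that a trial of $\eta$ is accepted whenever $0<|u|\le c_0$ and, for some mode $j$,*
$$\tfrac12\le\eta x_j\le\tfrac32\qquad\text{and}\qquad|\Pi_mu|\le c_0|u|\ \text{ for all }m>j.$$

The first subroutine below waits for an accurate estimate. The second uses it to add $D$ to one depth.

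**Algorithm 2** Subroutines

WAIT$(s)$:

1. Take EM steps, computing (1) and (2) for each.
2. Return $(\gamma,g)$ after the first step with $g\ge3s$.

LOWER$(\gamma,D,s)$:

1. If $\gamma\ge1$, return.
2. Set $N\leftarrow\lceil D/(2s)\rceil$ and $\eta\leftarrow(1-e^{-D/N})/(1-\gamma)$.
3. Try $\eta$ repeatedly, taking an EM step after each rejection, until $N$ trials have been accepted.

## 5 TJsEM: Accelerating the Triple Jump by Spacing the Modes

### 5.1 Derivation of TJsEM

Two obstacles remain. First, a jump aimed at one mode can amplify faster modes. Once those dominate, repeating the jump lowers the likelihood. We therefore lower a slow mode to a depth *just beyond* the next mode $j$. Then $j$ dominates, and its eigenvalue can be estimated. As $j$ is lowered in turn, the slow mode dominates again, and Lemma 2 allows the jump to be repeated.

Second, $\gamma$ is inaccurate when the two shallowest modes have similar depths, and EM steps separate them only slowly. We therefore send mode $j$ to the depth $\Lambda(1+x_j/4)$, where $\Lambda$ is the current target for $\ell$. Distinct eigenvalues land far apart, so no waiting is needed when they are met again.

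**Algorithm 3** TJsEM

Set $\omega\leftarrow2$. For $k=1,2,\dots$, put
$$\Lambda=(3/2)^k,\qquad P=\Lambda/\omega,\qquad p=P/\omega,$$
and run the following *pass*.

1. Take an EM step. *(opening step)*
2. $(\gamma,g)\leftarrow$ WAIT$(P)$. *(first wait)*
3. LOWER$(\gamma,\ \min\{g,\Lambda\}+P/2,\ P)$. *(descent)*
4. $(\gamma',g')\leftarrow$ WAIT$(p)$. *(second wait)*
5. If $\gamma'<\gamma$, call LOWER$(\gamma',\ \Lambda+(1-\gamma')\Lambda/4-\ell(\theta),\ p)$. *(jump)*
6. Go to line 2.

Three rules govern each pass.

- The pass ends after the first step that gives $\ell(\theta)\ge\Lambda$, even inside a subroutine.
- If it has not ended after $\lceil\Lambda\rceil$ steps, lines 2–6 are abandoned and a fresh run of CaEM continues until it ends.
- If it took more than $\omega^3$ steps in all, $\omega$ is increased by one for the next pass.

### 5.2 Convergence Properties of TJsEM

By construction, every step has the form $\theta\leftarrow M_\eta(\theta)$ with $\eta>0$, and the likelihood never decreases. Our main result is the following.

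**Theorem 1.** *Let Assumption 1 hold.*

*(a) Consider any infinite run of TJsEM that converges to $\theta^*$. There is $\beta>1$ such that, for all sufficiently large $t$,*
$$|\theta^{(t)}-\theta^*|\le\exp(-\beta^{\,t}).$$

*(b) In the linear model, let $\Gamma\ge e$ be an upper bound for $|r|$ on $\{L\ge L(\theta^{(0)})\}$. For every $0<\varepsilon<1$, TJsEM reaches a point with $|r|\le\varepsilon$ within*
$$C\mu^{-1/2}\log(\Gamma/\varepsilon)$$
*E-steps, where $C$ is an absolute constant.*

Part (a) implies $|\theta^{(t)}-\theta^*|^{1/t}\to0$. Thus the convergence factor, which TJ²aEM reduces, can be brought to zero. The statement concerns the estimates $\gamma$ that the algorithm actually computes.

Part (b) covers the period before this regime begins. Its order is the best possible for bounds that do not depend on $n$, even among methods with momentum (Nemirovsky, 1992).

The convergence hypothesis of part (a) holds under the usual conditions.

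**Proposition 2.** *Under Assumption 1, TJsEM converges to $\theta^*$, or halts there, in each of the following cases.*

*(i) $\theta^{(0)}$ is sufficiently close to $\theta^*$.*

*(ii) $L$ and $M$ are continuous, $L(M(\theta))>L(\theta)$ except at fixed points, and $\{L\ge L(\theta^{(0)})\}$ is compact with $\theta^*$ as its only fixed point.*

The proofs use only monotonicity of $M$ and Assumption 1, so they apply to any bound optimization method with these properties. If $J$ has eigenvalues in $(-1,1)$, they apply to $M\circ M$. This is the squaring device of Huang, Yang and Hsu.

## 6 Conclusions

Dynamic learning rates alone can make EM converge doubly exponentially without giving up monotone likelihood. TJsEM achieves this by:

- measuring the accuracy of each triple jump estimate;
- keeping a slow mode dominant while faster modes are lowered;
- sending different modes to well separated depths.

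The contribution is theoretical, and we report no experiments. The number $\beta$ and the time at which the bound begins depend on the problem and the initial value. Both may be poor when eigenvalues are numerous or close together, and rounding errors are not analyzed. We make no claim that TJsEM outperforms quasi-Newton or conjugate direction methods in practice.

## References

Altschuler, J. M. and Parrilo, P. A. (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

Barzilai, J. and Borwein, J. M. (1988). Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8:141–148.

Bauer, E., Koller, D., and Singer, Y. (1997). Update rules for parameter estimation in Bayesian networks. In *Proc. 13th Conference on Uncertainty in Artificial Intelligence*, pages 3–13.

Dai, Y.-H. and Fletcher, R. (2005). On the asymptotic behaviour of some new gradient methods. *Mathematical Programming*, 103:541–559.

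De Asmundis, R., di Serafino, D., Hager, W. W., Toraldo, G., and Zhang, H. (2014). An efficient gradient method using the Yuan steplength. *Computational Optimization and Applications*, 59:541–563.

Dempster, A., Laird, N., and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Fletcher, R. (2012). A limited memory steepest descent method. *Mathematical Programming*, 135:413–436.

Friedlander, A., Martínez, J. M., Molina, B., and Raydan, M. (1999). Gradient method with retards and generalizations. *SIAM Journal on Numerical Analysis*, 36:275–289.

Gonzaga, C. C. and Schneider, R. M. (2016). On the steepest descent algorithm for quadratic functions. *Computational Optimization and Applications*, 63:523–542.

Gu, R. (2026a). Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.

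Gu, R. (2026b). Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705.

He, Y. and Liu, C. (2012). The dynamic ECME algorithm. *Journal of the Royal Statistical Society, Series B*, 74. arXiv:1004.0524.

Henderson, N. C. and Varadhan, R. (2019). Damped Anderson acceleration with restarts and monotonicity control for accelerating EM and EM-like algorithms. *Journal of Computational and Graphical Statistics*, 28. arXiv:1803.06673.

Huang, H.-S., Yang, B.-H., and Hsu, C.-N. TJ²aEM: targeted aggressive extrapolation method for accelerating the EM algorithm. Institute of Information Science, Academia Sinica.

Jamshidian, M. and Jennrich, R. I. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. *Journal of the Royal Statistical Society, Series B*, 59:569–587.

Kalousek, Z. (2017). Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 17:359–422.

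Li, D., Jiang, X., and Hong, M. (2026). Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579.

Li, Y. and Wang, Q. (2026). Counterexamples to R-superlinear convergence of cyclic steepest descent. arXiv:2610.00939.

Liu, Y., Zeng, Z., and Zhang, J. (2026). Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175.

Pronzato, L. and Zhigljavsky, A. (2011). Gradient algorithms for quadratic optimization with fast convergence rates. *Computational Optimization and Applications*, 50:597–617.

Salakhutdinov, R. and Roweis, S. (2003). Adaptive overrelaxed bound optimization methods. In *Proc. 20th International Conference on Machine Learning*, pages 664–671.

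Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255.

Yuan, Y. (2006). A new stepsize for the steepest descent method. *Journal of Computational Mathematics*, 24:149–156.

## 7 Notation

| Symbol | Meaning |
|---|---|
| $M$, $M_\eta$ | EM and pEM mappings |
| $u$, $G$ | Error $\theta-\theta^*$ and likelihood gap |
| $r$, $\ell$ | EM displacement and minus the logarithm of its length |
| $J$, $H$ | Jacobian of $M$ at $\theta^*$, and $I-J$ |
| $\lambda_m$, $x_m$, $\Pi_m$ | Eigenvalues of $J$ and $H$ for mode $m$, and its projection |
| $d$, $\mu$ | Number of modes, and $1-\lambda_1$ |
| $\gamma$, $g$ | Eigenvalue estimate and its measured accuracy |
| $a_m$ | Depth of mode $m$ |
| $\Lambda$, $P$, $p$, $\omega$ | Target of a pass, its two smaller scales, and the ratio between scales |

## 8 Proofs

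Constants $c$, $C$ may change from line to line. They are absolute in the proofs of Proposition 1 and Theorem 1(b). Elsewhere they depend only on $M$, $L$ and $\theta^*$, and in particular not on $k$ or $\omega$.

*Proof.* **(Proposition 1)**

Let $w_m=\|\Pi_mu\|^2$ and $V=\sum_m x_mw_m$, so that $\mu G\le V\le G$. A trial of $\eta=1/z$ is rejected exactly when
$$\sum_m x_m(x_m-2z)\,w_m\ge0. \tag{3}$$

Call lines 2–3 a *sweep*, and put $z_j=\sin^2\frac{j\pi}{2N}$. Then $z_N=1$, $z_{j+1}\le4z_j$, and $N^{-2}\le z_1\le\pi^2/(4N^2)$. For $x=\sin^2\alpha$,
$$F(x):=\prod_{j=1}^N\Bigl(1-\frac{x}{z_j}\Bigr)=\frac{\sin(2N\alpha)\cos\alpha}{2N\sin\alpha},$$
because both sides are polynomials of degree $N$ in $x$ with the same roots and the same value at $0$. Hence $xF(x)^2\le1/(4N^2)$ on $[0,1]$.

A completed sweep therefore ends with $V\le G_0/(4N^2)$. By (3), completion requires $2z_1>\mu$. It follows that every value of $N$ used satisfies $N\le\pi\sqrt{2/\mu}$, and that $V\le G_0/N^2$ when this value is first used.

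Now suppose a sweep is rejected at $z=z_h$, where $1\le h<N$. It has applied $Q(x)=\prod_{j>h}(1-x/z_j)$. We bound $Q$ on $[z,1]$.

- For $x\ge2z$, the omitted factors have modulus at least one. So $Q(x)^2\le F(x)^2\le1/(4N^2x)\le1/8$.
- For $z\le x\le\min\{2z,1\}$, all factors of $Q$ have modulus at most one, and some $z_j$ with $j>h$ lies in $[x,4x]$. So $|Q(x)|\le3/4$.

Let $w_m$ and $V$ refer to the start of the sweep, and put $w'_m=Q(x_m)^2w_m$. Then $\sum_{x_m\ge z}x_mw_m'\le\frac9{16}V$. Applying (3) to $w'$ gives
$$z\sum_{x_m<z}x_mw'_m\le\sum_{x_m>2z}x_m^2w'_m\le\frac{V}{4N^2}\le\frac{zV}{4}.$$
A rejected sweep thus multiplies $V$ by at most $13/16$.

While $G\ge G_1$ we have $V\ge\mu G_1$. So at most $1+5\log_+\bigl(G_0/(N^2\mu G_1)\bigr)$ sweeps with a given $N$ begin at such points, and each has at most $N$ steps. Over powers of two up to $\pi\sqrt{2/\mu}$, both $\sum N$ and $\sum N\log_+\bigl(1/(N^2\mu)\bigr)$ are $O(\mu^{-1/2})$. Summing proves the claim. □

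*Proof.* **(Lemma 1)**

The first claim follows from $r=-Hu+O(|u|^2)$ and the invertibility of $H$. Moreover,
$$r=-H\tilde u+O(\nu),\qquad r'=-JH\tilde u+O(\nu).$$
Since $\lambda_i\ge0$, this gives
$$|\gamma-\lambda_i|\,|r|\le|r'-\lambda_ir|\le C(\sigma+\nu). \tag{4}$$
Hence $|r'-\gamma r|\le C(\sigma+\nu)$.

The lower bound is trivial if $d=1$. Otherwise, one of the two modes with the largest components, say $m$, has $|\gamma-\lambda_m|$ at least half the minimal distance between eigenvalues. The lower bound then follows from
$$\Pi_m(r'-\gamma r)=(\gamma-\lambda_m)x_m\Pi_m\tilde u+O(\nu).$$
Substituting it in (4) gives the last claim. □

*Proof.* **(Lemma 2)**

For $m\le j$ we have $\mu/2\le\eta x_m\le3/2$, so $|1-\eta x_m|\le1-\mu/2$. For $m>j$ we have $|1-\eta x_m|\le2/\mu$. The eigenspaces are orthogonal for $\|\cdot\|$, so
$$\|(I-\eta H)u\|\le(1-\mu/2+Cc_0)\|u\|.$$
For small $c_0$, the candidate lies in $\Omega$, and Assumption 1 gives $G(M_\eta(\theta))<G(\theta)$. □

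*Proof.* **(Theorem 1(a))**

Since $\theta^{(t)}\to\theta^*$, we have $\ell\to\infty$, so every pass ends. Near $\theta^*$, the gap $G$ is comparable to $|u|^2$, and $G$ never increases. Pass $k-1$ ends with $\ell\ge2\Lambda/3$, where $\Lambda=(3/2)^k$. So for large $k$, all iterates of pass $k$ satisfy
$$|u|\le Ce^{-2\Lambda/3}. \tag{5}$$

If $\omega$ has a final value $\bar\omega$, then all but finitely many passes have at most $\bar\omega^3$ steps. In that case (5) proves the claim for any $1<\beta<(3/2)^{1/\bar\omega^3}$.

We therefore suppose $\omega\to\infty$ and derive a contradiction. All statements below concern sufficiently late passes. Since $\omega\le k+1$,
$$1\ll\omega^2\ll p\ll P\ll\Lambda,$$
where $A\ll B$ means $A/B\to0$. Also, $P$ does not decrease from one pass to the next.

*Part 1: linearization within a pass.*

By Lemma 1 with $\tilde u=u$, each estimate returned by WAIT is within $o(1)$ of an eigenvalue. So LOWER uses only rates $\eta\le2/\mu$.

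Set $\tilde u=u$ at the start of the pass, and replace $\tilde u$ by $(I-\eta H)\tilde u$ at each step with rate $\eta$. By (5), a step multiplies $|u-\tilde u|$ by at most $C$ and adds at most $Ce^{-4\Lambda/3}$. Hence there is a constant $c_1\in(0,1)$ such that
$$|u-\tilde u|+|u|^2\le\nu:=e^{-1.32\Lambda} \tag{6}$$
during the first $c_1\Lambda$ steps. Parts 2–4 concern these steps. They show that the pass ends before the steps are used up, so that CaEM is not called.

From now on, depths are $a_m=-\log|\Pi_m\tilde u|$, and $a_{\min}$ is the smallest of them. A step with rate $\eta$ adds exactly $-\log|1-\eta x_m|$ to $a_m$. A mode with $\lambda_m=0$ has infinite depth after the opening step. Infinite depths stay infinite during the pass and can be ignored. Among the other modes, an EM step adds at most $C$ to each depth, and it raises $a_m-a_i$ by at least $c$ whenever $m>i$.

After the opening step, and while the pass continues,
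$$\ell=a_{\min}+O(1),\qquad 2\Lambda/3-C\le a_{\min}\le\Lambda+C,\qquad \nu/|r|\le e^{-0.32\Lambda}.$$
When the pass ends, $a_{\min}\ge\Lambda-C$.

*Part 2: the subroutines.*

Let $s\in\{p,P\}$. By Lemma 1, WAIT$(s)$ returns after any step that starts with the two smallest depths at least $3s+C$ apart. Under EM steps, a given pair of finite depths can be closer than this for only $O(s)$ steps. So WAIT$(s)$ makes $O(s)$ steps.

When it returns, Lemma 1 shows that the shallowest mode $j$ is ahead of all others by at least $3s-C$, and that
$$|\gamma-\lambda_j|\le Ce^{-3s}.$$

Consider a call of LOWER that follows. In a descent, $3P\le D\le\Lambda+P/2$. In a jump, $\mu\Lambda/8\le D\le\Lambda$. In both cases $N\le\omega^2$ and $s\le D/N\le2s$. Therefore
$$1-\eta x_j=e^{-D/N}\bigl(1+O(e^{-s})\bigr).$$
For $m\ne j$, the factor $1-\eta x_m=1-x_m/x_j+o(1)$ is bounded and bounded away from zero.

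So each accepted trial adds $D/N+O(e^{-s})$ to $a_j$. We call this a *targeted* change. All other changes of depth are $O(1)$ per step, and we call them *incidental*. By Lemma 2 and (6),
$$\text{a trial can be rejected only if }a_m\le a_{\min}+C\text{ for some }m>j. \tag{7}$$

*Part 3: one cycle.*

A *cycle* is one execution of lines 2–5. Its *lead* $i$ is the shallowest mode when the first wait returns. Put $b=\min_{m\ne i}a_m$. We follow the cycle until it or the pass ends.

*The descent.* Suppose first that $b\le1.2\Lambda$ at its start. Then $e^{-b}\gg\nu$, and Lemma 1 gives $g=b-a_i+O(1)<\Lambda$. Hence $D=b-a_i+P/2+O(1)$. Since $D/N\ge P$, mode $i$ is ahead by at least $P/2-O(\omega^2)$ before every trial. By (7), all trials are accepted, and a completed descent ends with
$$a_i=b+P/2+O(\omega^2). \tag{8}$$

Suppose instead that $b>1.2\Lambda$. Lemma 1 then gives $D\ge1.1\Lambda-a_i$. Mode $i$ stays far ahead until the pass ends. So all trials are accepted, and the pass ends during the descent.

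In both cases, throughout the descent,
$$a_i\le b+P/2+O(\omega^2),\qquad a_i\le\Lambda+2P+C.$$

*The second wait.* It has $O(p)$ steps, and $p\ll P$. By (8), it returns with a shallowest mode $j\ne i$, and $a_i=a_j+O(P)$. Both estimates are accurate, so a jump follows exactly when $j>i$.

*The jump.* From the end of the first wait, until the next first wait returns or the pass ends,
$$a_m\ge a_i-P\quad\text{for all }m>i. \tag{9}$$
Indeed, the descent leaves $a_m-a_i\ge-P/2-O(\omega^2)$. EM steps raise this difference, and the accepted trials of the jump lower it by at most $O(\omega^2)$ in total.

Each rejection in the jump is followed by an EM step, which raises all these differences by at least $c$. By (7) and (9), the jump has only $O(P)$ rejections. A completed jump therefore ends with
$$a_j=\Lambda(1+x_j/4)+O(P). \tag{10}$$
For an interrupted jump, the right side is an upper bound. The whole cycle has $O(P)$ steps.

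*Part 4: a pass has at most $2d$ cycles.*

The lead of the next cycle is ahead of all other modes by at least $3P-C$. By (9), it is at most $i$. If the second wait found $j<i$, then only EM steps follow until the next lead is chosen, so that lead is at most $j$.

During the first $2d+1$ cycles, incidental changes total $O(P)$. By (10), a mode whose jump was completed stays deeper than $(1+c)\Lambda$ during these cycles, so it is not selected again.

Among these cycles, the lead can thus decrease at most $d-1$ times, and at most $d-1$ jumps can be completed. If there were $2d+1$ cycles, each of the first $2d-1$ would cause one of these events, which is impossible.

So the pass has $O(P)$ steps, fewer than $c_1\Lambda$. This justifies (6) for the whole pass. The incidental changes over the pass total $O(P)$.

*Part 5: the configuration stabilizes.*

When $\tilde u$ is reset at the end of a pass, (6) shows that each $\min\{a_m,1.3\Lambda\}$ changes by $o(1)$.

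Suppose a pass does not end with its opening step. Its shallowest mode before the last step has a positive eigenvalue and is left at depth at most $\Lambda+2P+C$. The next target is $3\Lambda/2$, so the next pass continues beyond its first wait. Since $\omega\to\infty$, arbitrarily late passes go beyond their opening step. By induction, every late pass has a lead.

The last lead $i$ of a pass has $a_i\le\Lambda+O(P)$ when the pass ends. Hence (9) survives the reset, up to $o(1)$, and the first lead of the next pass is at most $i$. The leads therefore form a nonincreasing sequence, which is eventually constant. We write $i$ for its final value. Every late pass ends with
$$a_i=\Lambda+O(P). \tag{11}$$

Let $S_k$ be the set of modes $j\ne i$ with $\lambda_j>0$ whose depth at the start of pass $k$ is at most $0.9\Lambda$. Such a mode must reach depth $\Lambda-C$ by the end of the pass. Incidental changes cannot achieve this, and $j$ is never the lead. So $j$ is the subject of a jump, which starts at depth at most $0.9\Lambda+O(P)$.

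During that jump, $a_i\le0.9\Lambda+O(P)$. The pass cannot end then, so the jump is completed. Thus (10) holds at the end of pass $k$ for every $j\in S_k$.

Since $1+x_j/4\le1.25<0.9\cdot\frac32$, we obtain $S_k\subseteq S_{k+1}$. So $S_k$ is eventually a fixed set $S$. Its members are subjects of jumps, and are therefore faster than $i$.

*Part 6: late passes are short.*

Take a pass $k$ with $S_{k-1}=S_k=S_{k+1}=S$, and let $m\notin S\cup\{i\}$ have $\lambda_m>0$. Because $m\notin S_{k+1}$, its depth after the reset at the end of pass $k$ exceeds $1.35\Lambda$. By (6), its depth before the reset is at least $1.3\Lambda$. A jump leaves its mode at depth at most $1.25\Lambda+O(P)$, so $m$ undergoes no targeted change. Hence
$$a_m\ge1.3\Lambda-O(P)\quad\text{throughout pass }k.$$

By (10) and (11) for pass $k-1$, the remaining modes start at
$$a_i=\tfrac23\Lambda+O(P),\qquad a_j=\tfrac23\Lambda(1+x_j/4)+O(P)\quad(j\in S).$$
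These depths are at most $\frac56\Lambda+O(P)$. They are pairwise at least $c\Lambda$ apart, and $a_i$ is the smallest. Since $P\ll\Lambda$, the pass treats the members of $S$ in increasing order, one per cycle, as follows.

1. Mode $i$ is ahead by at least $c\Lambda$, so the first wait has one step.
2. The descent has no rejection. It leaves $i$ deeper than the next $j\in S$ by $P/2+O(\omega^2)$, while all other modes remain at least $c\Lambda$ deeper.
3. Since $p\ll P$, the second wait has one step.
4. By (7), the jump has no rejection. It sends $j$ beyond depth $(1+c)\Lambda$, and $i$ is again ahead by at least $c\Lambda$.

Once $S$ is exhausted, all modes other than $i$ are deeper than $(1+c)\Lambda$. The next first wait has one step, and the pass ends during the descent that follows.

The pass therefore has at most $1+d(2+2\omega^2)$ steps, which is at most $\omega^3$ for large $\omega$. So $\omega$ is not increased after any late pass. This contradicts $\omega\to\infty$. □

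*Proof.* **(Theorem 1(b))**

We count the steps made before a point with $|r|\le\varepsilon$ is first reached. Let $G_0=G(\theta^{(0)})$. By homogeneity, $|r|\le\Gamma\sqrt{G/G_0}$. So every counted step starts from a point with $G>G_0\varepsilon^2/\Gamma^2$.

A pass $k\ge2$ contains a counted step only if $(3/2)^{k-1}<\log(1/\varepsilon)$. Hence the number of such passes is $O(\log(\Gamma/\varepsilon))$. The same bound holds for the number of counted steps outside CaEM, which is at most $\sum_k\lceil(3/2)^k\rceil$.

For each run of CaEM, let $G^+$ be the gap at its start and $G^-$ the gap before its last counted step. By Proposition 1, the run has at most $C\mu^{-1/2}\bigl(1+\log(G^+/G^-)\bigr)$ counted steps. Since $G$ never increases, these logarithms sum to at most $2\log(\Gamma/\varepsilon)$. Each step costs at most two E-steps, and the bound follows. □

*Proof.* **(Proposition 2)**

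An infinite run contains infinitely many EM steps, because only finitely many trials can be accepted in a row.

(i) Let $U$ be a small ball around $\theta^*$. While the iterates remain in $U$, monotonicity of $G$ gives $|u^{(t)}|\le C|u^{(0)}|$. We show that the rates tried during this time are bounded by a constant.

LOWER is called only when $\ell<\Lambda$. If $U$ is small, this forces $k$ to be large, and with it $p\ge(3/2)^k/(k+1)^2$. Lemma 1 then gives $\eta\le2/\mu$.

In CaEM, a step between two points of $U$ has length at most $C|u|$, because $G$ does not increase. Its rate is therefore at most $C$, and the next rate tried is at most four times as large.

So each step from $u$ ends within $C|u|$ of $\theta^*$. If $u^{(0)}$ is small enough, the iterates never leave $U$. Every EM step in $U$ multiplies $G$ by at most a fixed factor below one. Hence $\theta^*$ is the only fixed point in $U$, and an infinite run converges to it.

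(ii) A maximizer of $L$ on the compact set is a fixed point, so $\theta^*$ is the unique maximizer. A finite run halts at a fixed point, which is $\theta^*$.

In an infinite run, $L(\theta^{(t)})$ converges. So any accumulation point $\bar\theta$ of the starting points of EM steps has $L(M(\bar\theta))=L(\bar\theta)$, and thus $\bar\theta=\theta^*$. It follows that $L(\theta^{(t)})\uparrow L(\theta^*)$. Compactness and uniqueness of the maximizer give $\theta^{(t)}\to\theta^*$. □
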